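# Ranking Categorical Features for a Larger Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The merit of a categorical feature with many values depends on the amount of training data. We ask how well $m$ examples can tell which of $k$ features will be the best predictor once $n=tm$ examples are available. Each ranking criterion is the training error of a predictor, and the answer depends on the criterion. With no assumption on the distribution or on the number of values, and up to logarithmic factors, the minimax regret is $((\ln k)/m)^{\min\{1/2,\,1/t\}}$ for the predictors of the Gini index and of Information Gain. For the predictor of the misclassification error it is $((\ln k)/m)^{1/(2t)}$. Both rates are attained by explicit criteria. We also show that the loss of half the exponent cannot be avoided by rounding off the majority vote: a plug-in predictor with any exponent better than $1/(2t)$ must be a real-analytic function of the label frequency.

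**Keywords:** feature ranking, categorical features, learning curves, minimax rates, Laguerre polynomials

## 1. Introduction

In this paper we study the ranking of categorical features from a pilot sample, when the selected feature will later be used with more data. Sabato and Shalev-Shwartz (2008) proposed to rank a feature by the generalization error of a predictor learned from it. They considered the Gini predictor, which copies the label of a random training example with the same value, and the Bayes predictor, which takes a majority vote among these examples. Their Ginger criterion estimates the error of the former regardless of the number of values. They proved that the latter has the smallest expected error in a natural class, and suggested that this optimality comes at a statistical cost.

A ranking of this kind is tied to a sample size. One of their synthetic features has 4000 equally likely values, each of which determines the label. Its expected error is about $0.14$ with 5000 examples and about $0.04$ with 10000. It therefore loses to a binary feature of error $0.1$ at the first size and wins at the second. How well can such reversals be foreseen, and does this depend on the predictor?

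Our first contribution is the minimax rate of this task for the three classical criteria, simultaneously in the pilot size, the target size and the number of features. For example, doubling the sample leaves the accuracy at about $m^{-1/2}$ for the Gini index and for Information Gain. For the misclassification error, no method can do better than about $m^{-1/4}$.

Our second contribution identifies the cause. The slow rate is forced whenever the prediction is not a real-analytic function of the observed label frequency. In particular, it is forced for every plug-in predictor that makes the Bayes optimal decision on some interval of frequencies.

The closest earlier work concerns the number of new species in a larger sample. Good and Toulmin (1956) extrapolated this number to twice the sample size. Orlitsky et al. (2016) and Valiant and Valiant (2016) reached order $m\ln m$, and Raghunathan et al. (2017) treated several populations. Polyanskiy and Wu (2019) found the minimax exponent $\min\{1/2,1/t\}$, and Eriksson (2026) improved their logarithmic factors. When the feature determines the label, our error is half the missing mass, so our first exponent is the counterpart of theirs. The second exponent is caused by noisy labels and near ties. Bessel and Laguerre functions already appear in the analyses of Orlitsky et al. and of Polyanskiy and Wu. Like the latter, we use the method of two priors (Tsybakov, 2009).

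For the majority rule at $t=1$, the classical distribution-free guarantee is an error of order $m^{-1/4}$ for leave-one-out (Devroye et al., 1996, Ch. 24; see also Nachum et al., 2026). The limit $n=\infty$ can be estimated given a bound on the number of values (Jiao et al., 2018), and a related voting accuracy can be estimated under a margin condition (Lin et al., 2026). Hao and Orlitsky (2020) match the accuracy that plug-in estimates of additive properties attain on logarithmically larger samples. To our knowledge, the minimax rate for the error of the majority rule at a prescribed larger sample size has not been determined before.

Sec. 2 defines the problem and Sec. 3 states the results. They are proved in Sec. 4, with one construction deferred to the appendix. Sec. 5 lists what remains open.

## 2. Problem Setting

A feature $X$ takes values in a finite set $V$ of arbitrary size, and $Y\in\{0,1\}$ is the label. Let $p_v=\Pr[X=v]$ and $q_v=\Pr[Y=1\mid X=v]$. In an i.i.d. sample $S$, let $c_v^+$ and $c_v^-$ count the examples with value $v$ and label 1 and 0, respectively. Let $\hat p_v,\hat q_v$ be the empirical versions of $p_v,q_v$, with $\hat q_v=\frac12$ for unseen values. A hypothesis $h:V\to[0,1]$ predicts 1 with probability $h(v)$, and its error is
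$$\ell(h)=\sum_v p_v\big(q_v(1-h(v))+(1-q_v)h(v)\big).$$

A *plug-in predictor* is $h_S(v)=\psi(\hat q_v)$, where $\psi:[0,1]\to[0,1]$ satisfies $\psi(0)=0$ and $\psi(1-q)=1-\psi(q)$. Its training error is the ranking criterion $\sum_v\hat p_v\phi(\hat q_v)$, where
$$1-2\phi(q)=(2q-1)(2\psi(q)-1).\tag{1}$$
The *Bayes predictor* has $\psi(q)=1$ for $q>\frac12$. It gives the misclassification error, $\phi(q)=\min\{q,1-q\}$.

The other two classical criteria belong to a single family. Let $\nu$ be a symmetric probability measure on $(-1,1)$ such that
$$\nu\{r:1-|r|<z\}\le z\quad\text{for all }z>0.\tag{2}$$
The *weighted-draw predictor* draws $r\sim\nu$ and gives weight $1+r$ to positive examples and $1-r$ to negative ones. It then copies the label of an example with the given value, drawn according to these weights. Thus
$$\psi(q)=\int\frac{(1+r)q}{(1+r)q+(1-r)(1-q)}\,\nu(dr).$$
By Eq. (1) and the symmetry of $\nu$,
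$$1-2\phi(q)=\sum_{l\ge1}(2q-1)^{2l}\int(1-r^2)r^{2l-2}\,\nu(dr).$$

The point mass at 0 gives $\psi(q)=q$ and the Gini index. For the density $1/(2\ln2\,(1+|r|))$, the last integral equals $1/(2l(2l-1)\ln 2)$. These are the Taylor coefficients of one minus the binary entropy, so $2\phi$ is the binary entropy and the criterion is Information Gain. Eq. (2) holds because $\log_2\frac2{2-z}\le z$ on $[0,1]$.

Given $\psi$, let $\ell_n(X)$ be the expected error of the predictor trained on $n$ examples. We observe $m\le n$ examples of $(X_1,\dots,X_k,Y)$ and select a feature $\hat f$. The minimax regret is
$$R_\psi(m,n,k)=\inf_{\hat f}\ \sup\ \Big(\mathbb E[\ell_n(X_{\hat f})]-\min_f\ell_n(X_f)\Big),$$
where the supremum is over all finite value sets and all joint distributions.

## 3. Main Results

Throughout, $t=n/m\ge1$. We set $d=1$ for weighted-draw predictors and $d=2$ for the Bayes predictor. For an effective sample size $\mu$, specified in each theorem, we write
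$$x=\frac{\ln\mu}{t},\qquad \varepsilon_d=\mu^{-\min\{1/2,\ 1/(dt)\}}=\max\{\mu^{-1/2},e^{-x/d}\}.$$

Like the Ginger criterion, our criteria have the form
$$\hat\ell_n=\frac1m\sum_v g(c_v^+,c_v^-),\qquad g(0,0)=0.\tag{3}$$
For the Bayes predictor, $g$ is the misclassification count plus a correction:
$$g(i,j)=\min\{i,j\}+\int_0^U\Big[w_1(u)L_i'(u)L_j'(u)+w_2(u)\big(1-L_i(u)L_j(u)\big)\Big]du.\tag{4}$$
Here $L_i(u)=\sum_l\binom il(-u)^l/l!$ is the Laguerre polynomial, $U$ is a cutoff close to $\frac12\ln\mu$, and
$$w_1(u)=(1+2u/t)e^{-u/t}-e^{-u},\qquad w_2(u)=\frac{u-t}{2t^3}e^{-u/t}.$$

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\psi$ be the Bayes predictor or a weighted-draw predictor, let $\delta\in(0,1)$, and assume $\mu=m/\ln(2/\delta)\ge3$. There is an explicit $g$, depending only on $\psi,m,n,\delta$, such that for every distribution, with probability at least $1-\delta$,*
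$$|\hat\ell_n-\ell_n(X)|\le(2+x)^C\varepsilon_d.$$

The next theorem shows that these criteria are nearly optimal, even if only a ranking is required.

**Theorem 2** *There are absolute constants $C,\mu_0$ with the following property. Let $\psi$ be as in Thm. 1, let $k\ge2$, and assume $\mu=m/\lfloor\log_2k\rfloor\ge\mu_0$. Then for every $n\ge m$,*
$$(2+x)^{-C}\varepsilon_d\ \le\ R_\psi(m,n,k)\ \le\ (2+x)^{C}\varepsilon_d.$$
*The lower bound with $d=1$ holds for every plug-in predictor.*

The gap is a power of $2+x$, rather than of $\ln m$, so the bounds remain informative when $t$ is of order $\ln m$. For fixed $k$, all three criteria allow vanishing regret exactly when $n=o(m\ln m)$. The largest $n$ at which regret $\epsilon$ is attainable is
$$(1+o(1))\,\frac{m\ln m}{d\,\ln(1/\epsilon)}$$
as $m\to\infty$ and then $\epsilon\to0$. Thus a pilot sample reaches twice as far for the Gini index and Information Gain as for the misclassification error.

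One might hope to recover the better exponent by smoothing the majority vote near ties. The last theorem rules this out, even for infinitely differentiable smoothing.

**Theorem 3** *Let $\psi$ be any plug-in predictor. Suppose that for some $t>1$ and $\kappa>0$,*
$$R_\psi(m,\lceil tm\rceil,2)=O\big(m^{-(1+\kappa)/(2t)}\big).$$
*Then there is a real-analytic function on $(0,1)$ that equals $\psi$ at every rational point of $(0,1)$.*

The predictor uses only rational arguments, and no regularity of $\psi$ is assumed. Since $\psi(\frac12)=\frac12$, an analytic $\psi$ cannot equal 0 or 1 on an interval. Hence making the Bayes optimal decision on any interval of frequencies excludes every exponent better than $1/(2t)$.

## 4. Proofs of Main Results

The letters $c,C$ denote positive constants, which are absolute except in Sec. 4.3. Since $2+x\ge2$, they can be absorbed into powers of $2+x$.

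Let $A,B$ be independent Poisson variables with means $a,b$. Reading $0/0$ as $\frac12$, define
$$\Psi(a,b)=\mathbb E\,\psi\Big(\frac A{A+B}\Big),\qquad G(a,b)=a-(a-b)\Psi(a,b)\in[0,a+b].$$
With a Poisson number of training examples of mean $n$, the expected error is $\frac1n\sum_vG(np_vq_v,\,np_v(1-q_v))$.

Let $\Phi_a(u)=\sum_l(-au)^l/l!^2=J_0(2\sqrt{au})$. We use the following classical facts for $a,u\ge0$ (see Szegő, 1975):
$$\mathbb E L_A(u)=\Phi_a(u),\qquad \mathbb E L_A'(u)=\Phi_a'(u),\qquad\int_0^\infty\Phi_a(u)\frac{e^{-a}a^i}{i!}\,da=e^{-u}L_i(u),\tag{5}$$
$$|L_i(u)|\le e^{u/2},\qquad|\Phi_a(u)|\le1,\qquad|\Phi_a'(u)|\le\min\{a,\sqrt{a/u}\}.\tag{6}$$
The $L_i$ are orthonormal for the weight $e^{-u}$, and they satisfy
$$L_{i+1}'-L_i'=-L_i,\qquad -uL_i''-(1-u)L_i'=iL_i,\qquad uL_i=(2i+1)L_i-(i+1)L_{i+1}-iL_{i-1}.\tag{7}$$
Since $\Phi_a(u)=\Phi_u(a)$, the cases $i=0,1$ of Eq. (5) give
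$$ae^{-a}=\int_0^\infty(1-u)e^{-u}\Phi_a(u)\,du=\int_0^\infty(u-1)e^{-u}(1-\Phi_a(u))\,du.\tag{8}$$

### 4.1 Proof of Thm. 1

We construct a function $g$ with small bias under Poisson sampling and with small increments. The first lemma lets us replace $n$ by a Poisson variable.

**Lemma 4** *For the predictors of Thm. 1, $|\ell_{n+1}-\ell_n|\le1/(n+1)$. Hence $|\mathbb E\ell_N-\ell_n|\le2/\sqrt n$ when $N$ is Poisson with mean $n$.*

**Proof** A weighted draw can be implemented by giving each example an exponential clock whose rate is its weight, and selecting the earliest clock among the examples with the test value. Removing the last of $n+1$ examples matters only if it was selected. By exchangeability, this has probability at most $1/(n+1)$.

For the Bayes predictor, fix $v$. Write $p^+=p_vq_v$, $p^-=p_v-p^+$, and $D_n=c_v^+-c_v^-$. Since $p^+\Pr[D_n=-1]=p^-\Pr[D_n=1]$, one more example changes $\mathbb E\,\mathrm{sign}(D_n)$ by $(p^+-p^-)\Pr[D_n=0]$. The error due to $v$ therefore decreases by $\frac12(p^+-p^-)^2\Pr[D_n=0]$. Put $z=(\sqrt{p^+}-\sqrt{p^-})^2$. Chernoff's bound gives $\Pr[D_n=0]\le(1-z)^n$, so the decrease is at most $p_vz(1-z)^n\le p_v/(n+1)$.

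In both cases $|\ell_N-\ell_n|\le2|N-n|/n$, which is trivial for $N<n/2$. Taking expectations completes the proof. ∎

The next identity is the basis of both the upper and the lower bound for the Bayes predictor. The two labels enter at the same argument $u$. Estimating the integrand costs a factor $e^{u/2}$ for each label, while only one factor $e^{-u}$ damps it. This is the origin of $d=2$.

**Lemma 5** *For the Bayes predictor,*
$$G(a,b)=\int_0^\infty e^{-u}\Big[(1+2u)\Phi_a'(u)\Phi_b'(u)+\frac{1-u}2\Phi_a(u)\Phi_b(u)\Big]du.$$

**Proof** The identity $a\,\mathbb Ef(A)=\mathbb E[Af(A-1)]$ gives $G(a,b)=\mathbb Eg_0(A,B)$, where
$$g_0(i,j)=\min\{i,j\}+i\,\mathbf 1_{i=j}+\tfrac12\max\{i,j\}\mathbf 1_{|i-j|=1}.$$
By orthonormality, the three relations in Eq. (7) give, respectively,
$$\int e^{-u}L_i'L_j'=\min\{i,j\},\qquad\int ue^{-u}L_i'L_j'=i\,\mathbf 1_{i=j},$$
$$\int(1-u)e^{-u}L_iL_j=-2i\,\mathbf 1_{i=j}+\max\{i,j\}\mathbf 1_{|i-j|=1}.$$
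Thus $g_0(i,j)=\int e^{-u}[(1+2u)L_i'L_j'+\frac{1-u}2L_iL_j]$. By Cauchy–Schwarz, the integral of the absolute value is $O(1+i+j)$. We may therefore take expectations inside the integral and apply Eq. (5). ∎

**Lemma 6** *Let $\psi$ be as in Thm. 1, let $U\ge t$, and put $\Omega=\max\{1,e^{(d/2-1/t)U}\}$. There is an explicit $g$ with $g(0,0)=0$ such that:*

*(a) $|\mathbb Eg(A,B)-G(ta,tb)/t|\le\zeta\,(a+b)$ for all $a,b\ge0$, where $\zeta=C(U/t)^4e^{-U/t}$.*

*(b) Changing either argument by one changes $g$ by at most $\Lambda=CU^6\Omega$.*

**Proof** Weighted draws are treated in the appendix. For the Bayes predictor we take $g$ from Eq. (4). Rescaling Lemma 5, and using $\int(1-u)e^{-u}=0$ and $\mathbb E\min\{A,B\}=\int e^{-u}\Phi_a'\Phi_b'$, we obtain
$$G(ta,tb)/t-\mathbb Eg(A,B)=\int_U^\infty\big[w_1\Phi_a'\Phi_b'+w_2(1-\Phi_a\Phi_b)\big]du.$$
By Eq. (6), $|\Phi_a'\Phi_b'|\le(a+b)/(2u)$ and $|1-\Phi_a\Phi_b|\le(a+b)u$. For $u\ge t$ we have $0\le w_1\le(3u/t)e^{-u/t}$ and $0\le w_2\le ut^{-3}e^{-u/t}$. Integration gives (a).

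For (b) we use a standard estimate (Thangavelu, 1993, Lemma 1.5.3). The functions $e^{-u/2}L_i(u)$ and $\sqrt{u/(i+1)}\,e^{-u/2}L_{i+1}'(u)$ are uniformly bounded, and their absolute values are at most $C((i+1)u)^{-1/4}$ for $0<u\le2i+1$. Both are therefore bounded by $C\sqrt{1+u}\,((i+1)u)^{-1/4}$ for all $u>0$. It follows that
$$|L_i(u)L_j'(u)|\le C(1+u)e^u/u\qquad\text{for }j\le i.\tag{9}$$

The $w_2$ term of $g$ is bounded by $CU^2\Omega$, by Eq. (6). Increasing $i$ by one changes the $w_1$ term by $-\int_0^Uw_1L_iL_j'$. For all $u\ge0$ we have $0\le w_1\le2ue^{-u/t}$ and $|w_1'|\le C(1+u)e^{-u/t}$. If $j\le i$, Eq. (9) bounds the change by $CU^2\Omega$. If $j>i$, we write
$$\int_0^Uw_1L_iL_j'=(w_1L_iL_j)(U)-\int_0^Uw_1'L_iL_j-\int_0^Uw_1L_i'L_j,$$
and Eqs. (6) and (9) give the same bound. Since $g$ is symmetric, (b) follows. ∎

**Proof [of Thm. 1]** Suppose first that the sum in Eq. (3) is computed from a Poisson number $N$ of examples, with mean $m$. By Lemmas 4 and 6(a), its expectation is within $\zeta+2/\sqrt n$ of $\ell_n$. Using exactly $m$ examples changes the expectation by at most $\Lambda\,\mathbb E|N-m|/m\le\Lambda/\sqrt m$. Replacing one example changes $\hat\ell_n$ by at most $2\Lambda/m$. By the bounded differences inequality (McDiarmid, 1989), $\hat\ell_n$ is therefore sub-Gaussian with variance proxy $\Lambda^2/m$. Thus, with probability at least $1-\delta$,
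$$|\hat\ell_n-\ell_n|\le\zeta+C\Lambda/\sqrt\mu.\tag{10}$$

Choose $U=(\ln\mu-12\ln\ln\mu)/d$. Since $(\ln\mu)^{1/t}=(tx)^{1/t}\le2(2+x)$, we have
$$e^{-U/t}\le C(2+x)^{12}e^{-x/d}.$$
If $U<t$, this shows that the claimed bound exceeds 1 for large $C$, and $g(i,j)=(i+j)/2$ suffices.

Otherwise Lemma 6 applies, and $U/t\le x$ gives $\zeta\le C(2+x)^{16}\varepsilon_d$. If $d/2\ge1/t$, then $U^6e^{dU/2}\le\sqrt\mu$ gives $\Lambda/\sqrt\mu\le Ce^{-U/t}$. If $d/2<1/t$, then $t<2$, so $U\le2x$ and $\Lambda/\sqrt\mu\le Cx^6/\sqrt\mu$. Substituting in Eq. (10) proves the theorem. ∎

### 4.2 Proof of Thm. 2

Put $M=\lfloor\log_2k\rfloor$, so that $\mu=m/M$. For the upper bound, select the feature that minimizes the criterion of Thm. 1 with $\delta=2e^{-M}$. The regret is at most twice the expected largest estimation error. By the sub-Gaussian bound, the expected largest deviation of the $k$ criteria from their means is at most $\Lambda\sqrt{2\ln(2k)/m}\le\Lambda\sqrt{6/\mu}$. The regret is thus bounded by a multiple of the right-hand side of Eq. (10).

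For the lower bound, let $\psi$ be any plug-in predictor. We first reduce the problem to the construction of two priors for one feature. Let $\ell^*(P)$ be the expected error under a distribution $P$ of $(X,Y)$ when the training size is $\mathrm{Binomial}(n,1/M)$. Put $m_0=\lfloor\mu+\mu^{2/3}\rfloor$ and $\epsilon_0=e^{-20}/4$. We assume throughout that $\mu_0$ is large enough.

**Lemma 7** *Let $\Pi_+,\Pi_-$ be priors on distributions with a common finite value set and $\Pr[Y=1]=\frac12$. Suppose that for some $\tau$ and $\Delta>0$, we have $|\ell^*(P)-\tau\mp\Delta|\le\Delta/10$ almost surely under $\Pi_\pm$. Suppose also that the two induced laws of $m_0$ examples are within total variation $\epsilon_0$. Then $R_\psi(m,n,k)\ge\Delta/5$.*

**Proof** For $f\le k$ and $l\le M$, independently draw a uniform sign $\sigma_{fl}$ and then $P_{fl}\sim\Pi_{\sigma_{fl}}$. To generate an example, draw a uniform block index $Z\in\{1,\dots,M\}$ and an independent fair label $Y$. Then draw each $X_f'$ independently from $P_{fZ}(\cdot\mid Y)$, and set $X_f=(Z,X_f')$. We have $\ell_n(X_f)=\frac1M\sum_l\ell^*(P_{fl})$. This is within $\Delta/10$ of $\tau+\Delta\bar\sigma_f$, where $\bar\sigma_f=\frac1M\sum_l\sigma_{fl}$.

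With probability at least $1-(1-2^{-M})^{2^M-1}\ge\frac12$, some $f\ge2$ has $\bar\sigma_f=-1$. The variable $\bar\sigma_1$ is independent of this event and has mean zero. Hence $\mathbb E\min_f\bar\sigma_f\le-\frac12$.

Now condition on the block indices and labels of the sample. The posterior means $\xi_{fl}=\mathbb E[\sigma_{fl}\mid S]$ are then independent. The mean of $|\xi_{fl}|$ equals the total variation distance $\delta_l$ between the two conditional laws of a feature's values in block $l$. By Chebyshev's inequality, this block has more than $m_0$ examples with probability at most $\epsilon_0$. The labels have the same law under both priors, so $\mathbb E\delta_l\le2\epsilon_0$.

By convexity, the conditional mean of $e^{20|\xi_{fl}|}$ is at most $\exp(e^{20}\delta_l)$. Bounding a maximum of exponentials by their sum gives
$$\mathbb E\max_f\sum_l|\xi_{fl}|\le\frac{\ln k+2e^{20}\epsilon_0M}{20}\le\frac M{10}.$$
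Every selection rule therefore has $\mathbb E\bar\sigma_{\hat f}\ge-\frac1{10}$, and its average regret is at least $\Delta(\frac12-\frac1{10}-\frac2{10})$. ∎

We construct the priors using the Hankel transform
$$\mathcal H\eta(a)=\int_0^\infty\eta(u)\Phi_a(u)\,du.$$
This is the Fourier transform of radial functions in the plane, written in terms of the squared radius. In particular, if $\eta$ is smooth and compactly supported in $[0,\infty)$, then $\mathcal H\eta$ and its derivatives decay rapidly, and $\mathcal H\mathcal H\eta=\eta$.

A *wave of frequency $y_0\ge0$* is a signed measure with density $\rho=\mathcal H\eta$, where $\eta$ is smooth on $[0,\infty)$, is supported in $[y_0,y_0+2]$, and has derivatives of orders $0,\dots,8$ bounded by 1. Since $a\Phi_a=-(u\Phi_a')'$, repeated integration by parts gives
$$|\rho(a)|\le C(1+a/y)^{-4}\qquad\text{for any }y\ge\max\{2,y_0\}.\tag{11}$$
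We also count the unit mass at 0 as a wave of frequency 0. The next lemma says that the pilot sample cannot detect a product of waves whose total frequency is slightly above $x$.

**Lemma 8** *There is an absolute constant $C_1$ with the following property. Let $\rho_1,\rho_2$ be waves of frequencies $y_1,y_2$, let $y=y_1+y_2$, and let $\Gamma=\iint G\,d\rho_1\,d\rho_2$. If $\mu\ge\mu_0$, $y\ge2$ and $y\ge x+C_1\ln y$, then*
$$R_\psi(m,n,k)\ge c\max\{\mu^{-1/2},\ y^{-4}|\Gamma|\}.$$

**Proof** *The term $\mu^{-1/2}$.* Let $Y$ be fair. Let $X$ be a blank symbol with probability $\gamma$, independently of $Y$, and let $X=Y$ otherwise. With $N$ examples, the expected error is $\frac\gamma2+\frac{1-\gamma}2(\frac{1+\gamma}2)^N$. Its derivative in $\gamma$ is zero for $N=0$, and is at least $\frac1{16}$ for $N\ge1$ and $\gamma\le\frac34$. Take $\gamma=\frac12\pm c/\sqrt\mu$. For small $c$, Pinsker's inequality shows that Lemma 7 applies, and $R_\psi\ge c/\sqrt\mu$.

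*The priors.* For $l=1,2$, let $\lambda_l$ have density $\frac3y(1+a/y)^{-4}$, with mean $y/2$ and second moment $y^2$. If $\rho_l$ is the unit mass at 0, let $\lambda_l=\rho_l$ instead. By Eq. (11), $\omega_l=c_0\rho_l/y$ satisfies $|\omega_l|\le\lambda_l$ for a small constant $c_0$. In particular, $|\Gamma|\le Cy^3$.

One of the two waves has positive frequency. For this wave, $\int d\rho=\eta(0)=0$ and $\int a\,d\rho=-\eta'(0)=0$. Hence
$$\lambda_1\otimes\lambda_2\pm\omega_1\otimes\omega_2$$
are probability measures with equal first moments, and under both $\mathbb E(a+b)^2\le8y^2$.

Put $\bar n=t\mu=n/M$, $\epsilon=\epsilon_0/14$ and $K=\lfloor c_1\bar n/y^2\rfloor$, with $c_1$ a small constant. If $K=0$, then $y^{-4}|\Gamma|\le C/y\le C/\sqrt\mu$ and we are done. Otherwise, draw $K$ independent pairs $(a_v,b_v)$ from one of the two measures. Condition on the event that $\sum(a_v+b_v)^2\le\bar n$ and that each of
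$$\sum a_v,\qquad\sum b_v,\qquad\sum G(a_v,b_v)$$
is within $\epsilon\sqrt{\bar n}$ of its mean. For small $c_1$, Markov's and Chebyshev's inequalities show that this event has probability at least $1-\epsilon$. Also, the means of the first two sums are at most $\bar n/4$.

Give value $v$ probability $a_v/\bar n$ with label 1 and $b_v/\bar n$ with label 0. Add two values, each carrying a single label, that bring the probability of each label to $\frac12$. This defines $\Pi_\pm$.

*Separation.* The total variation distance between $\mathrm{Binomial}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ (Barbour and Hall, 1984). Therefore value $v$ contributes $G(a_v,b_v)/\bar n$ to $\ell^*$, up to an error of $(a_v+b_v)^2/(n\bar n)$. The two added values cause errors only when unseen, and contribute at most $1/\bar n$ together. After exchanging the priors if $\Gamma<0$, we obtain a number $\tau$ with
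$$|\ell^*(P)-\tau\mp\Delta|\le\mu^{-1/2},\qquad\Delta=\frac{Kc_0^2|\Gamma|}{\bar ny^2}\ge cy^{-4}|\Gamma|.$$
If $\Delta<10\mu^{-1/2}$, the first step finishes the proof. Otherwise the first hypothesis of Lemma 7 holds.

*Indistinguishability.* Draw a Poisson number of examples with mean $\mu'=\mu+2\mu^{2/3}$, and put $s=\bar n/\mu'\in[t/2,t]$. The counts of value $v$ are Poisson with means $a_v/s$ and $b_v/s$. Let $\hat\lambda_l(i)$ and $\hat\omega_l(i)$ be the integrals of $e^{-a/s}(a/s)^i/i!$ against $\lambda_l$ and $\omega_l$. If $\rho_l=\mathcal H\eta$, Eq. (5) gives
$$\hat\omega_l(i)=\frac{c_0}y\int_0^\infty\eta(u/s)L_i(u)e^{-u}\,du.$$
The operator $\mathcal N=-u\partial_u^2-(1-u)\partial_u$ is symmetric for the weight $e^{-u}$, and $\mathcal NL_i=iL_i$. The function $(1+\mathcal N)^2[\eta(\cdot/s)]$ vanishes for $u<sy_l$ and is bounded by $Cy^2$, because $s\ge\frac12$. By Bessel's inequality,
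$$\sum_i(1+i)^4\hat\omega_l(i)^2\le Cy^2e^{-sy_l}.$$
The density of $\lambda_l$ is convex, so Jensen's inequality gives
$$\hat\lambda_l(i)\ge s\lambda_l(s(i+1))\ge cy^{-1}s^{-3}(1+i)^{-4}.$$
Consequently,
$$\chi_l:=\sum_i\hat\omega_l(i)^2/\hat\lambda_l(i)\le Cy^3t^3e^{-sy_l}.$$
This bound is trivial for the unit mass at 0.

The $\chi^2$ divergence of $\hat\lambda_1\otimes\hat\lambda_2\pm\hat\omega_1\otimes\hat\omega_2$ from $\hat\lambda_1\otimes\hat\lambda_2$ is $\chi_1\chi_2$. Since $K\le t\mu$ and $sx\ge(1-2\mu^{-1/3})\ln\mu\ge\ln\mu-3$, we have
$$K\chi_1\chi_2\le C\mu t^7y^6e^{-sy}\le Ct^7y^{6-C_1t/2}.$$
For large $C_1$, this is at most $\epsilon^2$, uniformly in $t\ge1$ and $y\ge2$.

We now pass from the law of the counts under either prior to a common law, keeping track of total variation.

1. Replace the Poisson means of the two added values by their unconditioned expectations. These do not depend on the sign and are at least $\bar n/(4s)$. The divergence $\mathrm{KL}(\mathrm{Poisson}(\alpha)\,\|\,\mathrm{Poisson}(\alpha'))\le(\alpha-\alpha')^2/\alpha'$ is at most $8\epsilon^2$ for each value. By Pinsker's inequality, the total cost is at most $4\epsilon$.
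2. Remove the conditioning. The cost is at most $\epsilon$.
3. Draw the $K$ pairs from $\lambda_1\otimes\lambda_2$. The cost is at most $\frac12(e^{K\chi_1\chi_2}-1)^{1/2}\le\epsilon$.

A random ordering of the counted examples supplies $m_0$ i.i.d. examples, except with probability at most $\epsilon$. The two laws of $m_0$ examples are thus within $14\epsilon=\epsilon_0$, and Lemma 7 applies. ∎

**Proof [of the lower bound in Thm. 2]** Take $y=x+C_2\ln(2+x)$, which meets the conditions of Lemma 8 for a large constant $C_2$. Fix a smooth nonzero $\eta_0\ge0$, supported in $[0,1]$, with derivatives of orders $0,\dots,8$ bounded by 1.

Every plug-in predictor has $G(a,0)=\frac a2e^{-a}$. Let $\rho_1=\mathcal H[\eta_0(\cdot-y)]$ and let $\rho_2$ be the unit mass at 0. By Eq. (8) and Hankel inversion,
$$|\Gamma|=\tfrac12\int(u-1)e^{-u}\eta_0(u-y)\,du\ge ce^{-y}.$$

For the Bayes predictor, let $\rho_1=\rho_2=\mathcal H\eta$ with $\eta=\eta_0(\cdot-y/2)$. Lemma 5, Hankel inversion and the inequality $\int\eta_0^2\le\int\eta_0'^2$ give
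$$\Gamma=\int e^{-u}\Big[(1+2u)\eta'^2+\frac{1-u}2\eta^2\Big]du\ \ge\ ye^{-y/2}\Big(\frac1e-\frac14\Big)\int\eta_0'^2\ \ge\ ce^{-y/2}.$$
Eqs. (6) and (11) justify the interchanges of integrals. In both cases $y^{-4}|\Gamma|\ge(2+x)^{-C}e^{-x/d}$, and Lemma 8 concludes the proof. ∎

### 4.3 Proof of Thm. 3

Here constants may depend on $\psi,t,\kappa$ and on the point $q$ below. The function $\Psi$ is entire, and its power series gives $|\Psi(a,b)|\le e^{|a|-\Re a+|b|-\Re b}$. We first show that a fast rate improves the constant in this exponent. We then show that any such improvement forces analyticity. The second step starts from a Cauchy integral, as in the analytic de-Poissonization of Jacquet and Szpankowski (1998).

**Lemma 9** *Under the assumption of Thm. 3, let $\gamma=1/(1+\kappa/2)<1$. For all complex $a,b$,*
$$|\Psi(a,b)|\le C(1+|a|+|b|)^{16}\,e^{\gamma(|a|-\Re a+|b|-\Re b)}.\tag{12}$$

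**Proof** Consider two waves of large total frequency $y$. Apply Lemma 8 with $k=2$, $m=\lfloor e^{t(y-C_1\ln y)}\rfloor$ and $n=\lceil tm\rceil$. The assumed rate gives
$$|\Gamma|\le C(2+y)^Ce^{-(1+\kappa)y/2}.\tag{13}$$
By Eq. (11), this extends to all $y\ge0$ after increasing $C$.

Take a smooth partition of unity $\varphi_l(u)=\varphi(u-l)$, $l\ge0$, of $[0,\infty)$, with $\varphi$ supported in $[-1,1]$. Define the entire functions
$$G_{ll'}(a,b)=\iint G(a',b')\,\mathcal H[\varphi_l\Phi_a](a')\,\mathcal H[\varphi_{l'}\Phi_b](b')\,da'\,db'.$$
The classical bound $|J_r(z)|\le|z/2|^re^{|\Im z|}/r!$ gives $|\Phi_a^{(r)}(u)|\le|a|^re^{2\sqrt u|\Im\sqrt a|}$. Hence the real and imaginary parts of $\mathcal H[\varphi_l\Phi_a]$ are waves of frequency $\max\{l-1,0\}$, multiplied by at most $C(1+|a|)^8e^{2\sqrt{l+1}|\Im\sqrt a|}$. Moreover,
$$2\sqrt{l+1}\,|\Im\sqrt a|\le\frac{l+1}{2\gamma}+2\gamma(\Im\sqrt a)^2=\frac{l+1}{2\gamma}+\gamma(|a|-\Re a).$$
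By Eq. (13), $|G_{ll'}|$ is at most $(2+l+l')^Ce^{-\kappa(l+l')/4}$ times the right-hand side of Eq. (12). So $\sum G_{ll'}$ converges locally uniformly, is entire, and obeys the bound in Eq. (12).

This sum equals $G$. Indeed, let $f$ be smooth and compactly supported in $(0,\infty)$. Then
$$\int f(a)\,\mathcal H[\varphi_l\Phi_a]\,da=\mathcal H[\varphi_l\mathcal Hf].$$
By the rapid decay of $\mathcal Hf$ and its derivatives, and by Eq. (11), the sum of these functions converges to $\mathcal H\mathcal Hf=f$ in $L^1((1+a')\,da')$. Thus $\sum G_{ll'}$ and $G$ have the same integral against every product $f_1(a)f_2(b)$ of such functions. They agree on the positive quadrant, and therefore everywhere.

Finally, $\Psi=(a-G)/(a-b)$, which gives Eq. (12) when $|a-b|\ge1$. When $|a-b|<1$, apply the maximum principle in the first variable on the circle of radius 2 around $a$. ∎

**Proof [of Thm. 3]** Fix $q\in(0,1)$. Interpreting factorials through the gamma function, put
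$$Q_N(w)=\frac{N!\,q^{Nw}(1-q)^{N-Nw}}{(Nw)!\,(N-Nw)!},\qquad P_N(\theta)=\sum_{j=0}^NQ_N(j/N)\,\psi(j/N)\,e^{\mathrm ij\theta}.$$
Then $|P_N|\le1$. Extracting the terms of total degree $N$ from $e^{a+b}\Psi(a,b)$ gives
$$P_N(\theta)=\frac{N!}{2\pi N^N}\int_{-\pi}^{\pi}e^{a+b}\Psi(a,b)\,e^{-\mathrm iN\theta'}d\theta',\qquad a=Nqe^{\mathrm i(\theta+\theta')},\quad b=N(1-q)e^{\mathrm i\theta'}.$$
If $\frac1{100}\le|\theta|\le\pi$, then one of $\theta'$ and $\theta+\theta'$ is at distance at least $\frac1{200}$ from $2\pi\mathbb Z$. Thus $|a|-\Re a+|b|-\Re b\ge cN$. Since $|a|+|b|=N$ and $\gamma<1$, Lemma 9 and Stirling's formula yield a constant $c_2>0$ with
$$|P_N(\theta)|\le Ce^{-c_2N}\qquad\text{for }\tfrac1{100}\le|\theta|\le\pi.\tag{14}$$

Stirling's formula also shows that $1/Q_N$ is holomorphic in a fixed complex neighborhood of $q$, with $|1/Q_N(w)|\le C\sqrt Ne^{CN|w-q|^2}$. Choose $0<r\le c_2$ so small that $|1/Q_N|\le Ce^{Nr/100}$ on the disc $|w-q|\le r$. On this disc define
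$$F_N(w)=\frac1{2\pi Q_N(w)}\int_{-1/100}^{1/100}P_N(\theta)e^{-\mathrm iNw\theta}\,d\theta.$$
This function is holomorphic and bounded by $Ce^{Nr/50}$. By Fourier inversion and Eq. (14), it is within $Ce^{-Nr/2}$ of $\psi$ at every point $j/N$ of the disc.

The difference $D=F_{2N}-F_N$ is therefore bounded by $Ce^{Nr/25}$ on the disc, and by $Ce^{-Nr/2}$ at its points $j/N$. Interpolate $D$ at the $T\ge Nr/5-1$ such points that lie within $r/10$ of $q$. For $|w-q|\le r/10$, Lagrange's formula bounds the interpolating polynomial by
$$Ce^{-Nr/2}\sum_{l=0}^{T-1}\frac{(Nr/5)^{T-1}}{l!\,(T-1-l)!}\le Ce^{-Nr/2+2Nr/5}.$$
Hermite's remainder formula on the circle of radius $r$ bounds the interpolation error by $Ce^{Nr/25}(2/9)^T$. Altogether,
$$|F_{2N}(w)-F_N(w)|\le Ce^{-Nr/10}\qquad\text{for }|w-q|\le r/10.$$

For each $N$, the sequence $F_{2^lN}$ thus converges uniformly on the smaller disc. Its limit is holomorphic in the interior, and equals $\psi$ at every rational point there whose denominator divides some $2^lN$. The limits for different $N$ agree at dyadic rationals, so they coincide. We have found an analytic function that equals $\psi$ at all rationals near $q$. These local functions agree on overlaps, which proves the theorem. ∎

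## 5. Discussion

We determined how accurately a pilot sample can rank categorical features for a larger training set. The result gives a precise form to the tradeoff suggested by Sabato and Shalev-Shwartz. The Bayes predictor has the smallest expected error. The predictors of the Gini index and of Information Gain have the best forecasting exponent of all plug-in predictors, and for $t\ge2$ it is twice that of the Bayes predictor.

Several questions remain. We did not determine the power of $2+x$ or optimize the constants, and we have not tested the criteria empirically. Thm. 3 shows that analyticity is necessary for an exponent above $1/(2t)$, but not that it is sufficient. It would be interesting to know whether some analytic predictors have intermediate exponents, and how the rates change when the number of labels grows with the sample.

## Appendix A. Technical Proofs

**Proof [Lemma 6, weighted draws]** First fix $r$, and put $\vartheta=1-|r|$. Use the clocks from the proof of Lemma 4, with Poisson counts of means $ta$ and $tb$. The clocks of the two labels form independent Poisson processes with cumulative intensities $a\alpha(z)$ and $b\beta(z)$, where
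$$\alpha(z)=t(1-e^{-(1+r)z}),\qquad\beta(z)=t(1-e^{-(1-r)z}).$$
Conditioning on the earliest clock shows that $G(ta,tb)/t=\int G_r(a,b)\,\nu(dr)$, where $0\le G_r\le a+b$ and
$$G_r(a,b)=\frac{a+b}2e^{-t(a+b)}+\int ae^{-\alpha a}\,be^{-\beta b}\,d(\alpha+\beta).\tag{15}$$
The measure $d(\alpha+\beta)$ has total mass $2t$. By concavity of $1-e^{-z}$,
$$\min\{\alpha,\beta\}\ge\vartheta(\alpha+\beta)/2.\tag{16}$$

Let $W,W'$ be independent standard exponential variables, and let $T=W+W'$. Define $e_\alpha(0,W)=0$ and, for $i\ge1$,
$$e_\alpha(i,W)=\begin{cases}i(1-\alpha)^{i-1}&\alpha\le1,\\[2pt] \frac{W-1}{\alpha}\big(1-L_i(\alpha W)\big)&\alpha>1.\end{cases}$$
Averaging over $i=A$ and then over $W$ gives $ae^{-\alpha a}$, by Eqs. (5) and (8). By Eq. (6), the average over $A$ alone is at most $(1+W)^2a$ in absolute value. When $\alpha>1$, it is also at most $2(1+W)/\alpha$.

With $\gamma=\max\{\alpha,\beta\}\le t$, we estimate the integrand in Eq. (15) by
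$$g_{\alpha\beta}(i,j)=\mathbb E_{W,W'}\big[e_\alpha(i,W)\,e_\beta(j,W')\,\mathbf 1\{\gamma\le1\text{ or }\gamma T\le U\}\big].$$

*The range $\gamma\le1$.* There is no bias. Increasing $i$ by one changes $e_\alpha$ by $(1-\alpha)^i-i\alpha(1-\alpha)^{i-1}\in[-1,1]$. By Eq. (16), the resulting change in the integral of $g_{\alpha\beta}$ over this range is at most
$$\int_0^2j(1-\vartheta z/2)^{j-1}dz\le2/\vartheta.$$
The same holds for the other argument.

*The range $\gamma>1$.* Bound the factor with the larger parameter by $2(1+T)/\gamma$, and the other by $(1+T)^2(a+b)$. Since $U/\gamma\ge U/t\ge1$, the bias of $g_{\alpha\beta}$ is at most
$$\frac{2(a+b)}\gamma\,\mathbb E\big[(1+T)^3\mathbf 1_{T>U/\gamma}\big]\le\frac{C(a+b)}U\Big(\frac U\gamma\Big)^5e^{-U/\gamma}\le\frac{C(a+b)}t\Big(\frac Ut\Big)^4e^{-U/t}.$$
Next, $|e_\alpha|\le2(1+W)e^{\gamma W/2}$ if $\alpha>1$. If $\alpha\le1$, then $|e_\alpha|\le1/\alpha\le2/\vartheta$ by Eq. (16). Hence
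$$|g_{\alpha\beta}|\le\frac4\vartheta\int_0^{U/\gamma}(1+z)^2z\,e^{(\gamma/2-1)z}dz\le\frac{CU^4\Omega}\vartheta.$$

We estimate the first term of Eq. (15) by
$$\frac1{2t}\,\mathbb E_W\big[(W-1)(1-L_{i+j}(tW))\mathbf 1_{tW\le U}\big].$$
The same calculations bound its bias by $C(a+b)(U/t)^2e^{-U/t}$ and its absolute value by $CU^2\Omega$.

Adding this term to $\int g_{\alpha\beta}\,d(\alpha+\beta)$ gives a function $g_r$ with $g_r(0,0)=0$. Its bias for $G_r$ is at most $C(a+b)(U/t)^4e^{-U/t}$. Since $t\le U$, its increments are at most $CU^5\Omega/\vartheta$.

Finally, put $g=\int_{\vartheta\ge e^{-U}}g_r\,\nu(dr)$. By Eq. (2), the omitted values of $r$ add at most $e^{-U}(a+b)$ to the bias, and
$$\int_{\vartheta\ge e^{-U}}\frac{\nu(dr)}\vartheta\le1+\int_1^{e^U}\frac{dz}z=1+U.$$
This proves (a) and (b). ∎
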